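# Exact local efficiency for changes in the error distribution of regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study changes of order $n^{-1/2}$, in finitely many bounded directions, in the error distribution of a regression model with independent observations. The regression function need not be consistently estimable. We assume that the characteristic function of the errors has no zeros and that the laws of the observations have bounded $\chi^2$-divergence from a known reference law. The latter holds for a known covariate law, a bounded error density and bounded second moments. For every finite decision problem we show that inference on the change is asymptotically equivalent, with exact constants, to estimating its score function in mean square. For one direction of change, the fraction of information that survives is one minus the minimax risk of score estimation, provided this risk has a limit at sample sizes close to $n$. In Gaussian functional linear models with known bounded covariance operator and slope in the unit ball, the unknown slope acts like additional Gaussian noise whose variance solves a Pinsker-type equation.

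MSC 2020 Classification: Primary 62G10; Secondary 62C20, 62G20, 62R10

Keywords and Phrases: change-points, functional data analysis, permutation tests, power envelope, regression, semiparametric efficiency

## 1 Introduction

Let $Y=m(X)+\varepsilon$ be a regression model with real response, for example the functional linear model $m(x)=\beta_0+\langle x,\beta\rangle$. For that model Neumeyer and Selk (2024) test for a change in the error distribution by comparing empirical distribution functions of residuals. They show that the effect of estimating $\beta$ cancels if the estimator is consistent, a Donsker condition holds, and the error distribution function is Hölder continuous. By contiguity their test then has the same local power as with observed errors. Earlier results of this type are due to Bai (1994), Koul (1996) and Neumeyer and Van Keilegom (2009). The cancellation does not occur in goodness-of-fit testing, see Neumeyer and Selk (2025).

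If no rate of convergence is needed, what does it cost not to know $m$? Consistency is typically unavailable when the effective dimension of the covariate is comparable to $n$. Moreover, the best test might not use an estimator of $m$ at all.

We answer this question for local changes. Let the $i$-th error have density $f\,(1+n^{-1/2}c_ih)$, where $h$ is a bounded standardized score and the $c_i$ follow a centered time profile $c$. Let $R$ be the limiting minimax mean squared error for predicting $h(\varepsilon)$ from a new pair $(X,Y)$ and about $n$ training observations. Under the two assumptions named in the abstract, and if this limit exists, the maximin power at level $\alpha$ tends to
$$\Phi\big(\|c\|\sqrt{1-R}-z_\alpha\big).\tag{1.1}$$
Here $z_\alpha$ is the upper $\alpha$-quantile of the standard normal distribution function $\Phi$. The bound is attained by a permutation test that has exact level for all iid data. No smoothness, convexity or entropy condition is imposed on the class of regression functions.

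Formula (1.1) is a special case of our main theorem. It covers several directions of change and all finite decision problems, including testing and locating a change on a grid of time points. It also holds for each regression function separately. Every decision rule, however constructed, yields a score estimator that accounts for its performance, and every score estimator yields a rule. Each conversion costs $k$ observations, for any $k$ with $\sqrt n\ll k\ll n$.

The closest classical result is that of Klaassen (1987), which complements Bickel (1982) and Schick (1986): attaining the usual information bound requires consistent estimation of the efficient influence function. That theory does not identify the best performance when the bound is unattainable. Links between efficiency and distribution-freeness are studied by Hallin and Werker (2003) and Hallin, Werker and Zhou (2026). Cui et al. (2025) obtain exact change point tests from exchangeable fitted scores, and our tests owe their exact level to the same principle. Katsevich and Ramdas (2022) and Wang and Janson (2022) relate the power of particular randomization tests to the accuracy of the fitted model. The main point here is the matching bound for all procedures.

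Section 2 contains the model and the main theorem. Section 3 examines the assumptions and treats Gaussian functional linear models. Section 4 derives (1.1) and a converse to the result of Neumeyer and Selk (2024), and Section 5 lists limitations. The appendix contains all proofs and credits the tools they use.

## 2 Model, score estimators and main result under local alternatives

We observe independent pairs $Z_i=(X_i,Y_i)$ with
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The covariates have law $Q$ on a Polish space $\mathcal X$ and are independent of the errors. The nuisance parameter $\theta=(Q,m)$ ranges over a set $\Theta$. Both $\mathcal X$ and $\Theta$ may depend on $n$.

Fix a density $f$ and a measurable $h:\mathbb R\to[-B,B]^d$, $B\ge1$, with $\int hf=0$ and $\int hh^\top f=I$. A *profile* is a bounded measurable $c:[0,1]\to\mathbb R^d$ with $\int c=0$. Put $\|c\|^2=\int|c|^2$ and $c_i=n\int_{(i-1)/n}^{i/n}c$. Under $\mathbb P_{\theta,c}$ the error $\varepsilon_i$ has density
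$$f\,\big(1+n^{-1/2}c_i^\top h\big).$$
Thus $f$ is the time average of the error densities. One change at $\vartheta$ corresponds to $c(t)=(1\{t>\vartheta\}-1+\vartheta)u$ with $u\in\mathbb R^d$. Let $P_\theta$ be the law of one observation when $c=0$. We use two assumptions.

**(a.1)** The characteristic function of $f$ has no zeros.

**(a.2)** There are a probability measure $P_*$ on $\mathcal X\times\mathbb R$ and a constant $K$, the latter not depending on $n$, such that $P_\theta\ll P_*$ and $\int(dP_\theta/dP_*)^2dP_*\le K$ for all $\theta\in\Theta$.

All procedures may be randomized and may depend on $f$, $h$, $\Theta$ and $P_*$.

A *finite decision problem* consists of a finite set $\mathcal C$ of profiles, a finite set of actions, and a loss $\ell(c,a)\in[-1,1]$. It does not depend on $n$. A rule $\delta$ based on $Z_1,\dots,Z_n$ has, at the nuisance value $\theta$, the risk
$$\rho_\theta(\delta)=\max_{c\in\mathcal C}E_{\theta,c}\,\ell(c,\delta).$$

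For a positive semidefinite $d\times d$ matrix $J$, let $\mathcal E(J)$ be the experiment of observing
$$J^{1/2}W(t)+J\int_0^tc(u)\,du,\qquad t\in[0,1],$$
where $W$ is a $d$-dimensional Brownian bridge. Equivalently, with $\Gamma_J(c,c')=\int c^\top Jc'$, one observes a Gaussian vector $(S_c)_{c\in\mathcal C}$ with covariance $\Gamma_J$ and with mean $\Gamma_J(\cdot,c_0)$ under the profile $c_0$. Let $V(J)$ be the minimax risk in $\mathcal E(J)$. If the errors were observed, the limiting minimax risk would be $V(I)$. For symmetric $J$ that is not positive semidefinite, set $V(J)=\sup\{V(J'):J'\succeq0,\ J'\succeq J\}$.

A *score estimator with $N$ observations* maps $N$ iid observations from $P_\theta$, in a jointly measurable way, to a function $\hat g:\mathcal X\times\mathbb R\to[-B,B]^d$. Its loss matrix and its information are
$$L_\theta(g)=\int\big(g(x,y)-h(y-m(x))\big)^{\otimes2}\,dP_\theta(x,y),\qquad J_\theta(\hat g)=I-E_\theta L_\theta(\hat g),$$
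where $v^{\otimes2}=vv^\top$.

**Theorem 2.1.** *Assume (a.1) and (a.2), fix a finite decision problem, and let $k=k_n$ be integers with $k/\sqrt n\to\infty$ and $k/n\to0$.*

*(i) For every sequence of rules $\delta$ there are score estimators $\hat g$ with $n+k$ observations such that*
$$V(J_\theta(\hat g))\le\rho_\theta(\delta)+o(1)\quad\text{uniformly in }\theta\in\Theta.$$

*(ii) For every sequence of score estimators $\hat g$ with $n-k$ observations there are rules $\delta$ such that*
$$\rho_\theta(\delta)\le V(J_\theta(\hat g))+o(1)\quad\text{uniformly in }\theta\in\Theta.$$
*These rules use the data only through*
$$\hat J=\frac1n\sum_{i=1}^ns_i^{\otimes2},\qquad S_c=\frac1{\sqrt n}\sum_{i=1}^nc_i^\top s_i\quad(c\in\mathcal C),\tag{2.1}$$
*for fitted scores $s_1,\dots,s_n$ that are exchangeable whenever the observations are iid.*

**Remark 2.2.** Up to $o(1)$, the minimax risk $\inf_\delta\sup_\theta\rho_\theta(\delta)$ therefore lies between the values of $\inf_{\hat g}\sup_\theta V(J_\theta(\hat g))$ at sample sizes $n+k$ and $n-k$. Cumulative sums of fitted scores are thus all one needs, even when those scores are inconsistent.

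## 3 Discussion of assumptions and examples

### 3.1 Sufficient conditions

Assumption (a.1) holds for every infinitely divisible density, such as the normal, Student, logistic and Laplace densities.

For (a.2), suppose that $Q$ is known, $f$ is bounded and $E_\theta Y^2\le K'$. If $P_*$ is the product of $Q$ and the standard Cauchy law, then
$$\int(dP_\theta/dP_*)^2dP_*=E_\theta\big[\pi f(\varepsilon)(1+Y^2)\big]\le\pi\|f\|_\infty(1+K').$$
The same argument applies if $Q$ is unknown but has a uniformly bounded density with respect to a known law. The dimension of the covariate and the size of the class of regression functions play no role.

### 3.2 Gaussian functional linear models

Let $f$ be standard normal, and let $m(x)=\langle x,\beta\rangle$ with $\|\beta\|\le1$ in a separable Hilbert space. Let $X$ be centered Gaussian with known covariance operator. Its positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ may depend on $n$, subject to $\lambda_1\le K'$ for a constant $K'$. Define
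$$t(\omega,\sigma^2)=\sum_j\frac{\omega_j\sigma^2}{\omega_j+\sigma^2},\qquad\Omega=\Big\{\omega:\omega_j\ge0,\ \sum_j\omega_j/\lambda_j\le1\Big\}.$$
Then $\sup_\Omega t(\cdot,\sigma^2)$ is the linear minimax risk of Pinsker (1980) at noise variance $\sigma^2$. With $\xi$ standard normal and independent of $\varepsilon$, let $\mathcal J(v)$ be the covariance matrix of $E[h(\varepsilon)\mid\varepsilon+\sqrt v\,\xi]$.

**Theorem 3.1.** *In this model the equation*
$$\tau_n^2=\sup_{\omega\in\Omega}t\Big(\omega,\frac{1+\tau_n^2}{n}\Big)$$
*has a unique nonnegative solution $\tau_n^2$, and for every finite decision problem*
$$\inf_\delta\sup_{\|\beta\|\le1}\rho_\theta(\delta)=V\big(\mathcal J(\tau_n^2)\big)+o(1).$$

The matrix $\mathcal J(\tau_n^2)$ is the Fisher information obtained by observing $\varepsilon_i+\tau_n\xi_i$, with independent standard normal $\xi_i$, in place of $\varepsilon_i$.

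**Example 3.2.** Let $d=1$, and let $a_j$ be the coefficients of $h$ in the orthonormal Hermite basis. Then
$$\mathcal J(\tau^2)=\sum_{j\ge1}a_j^2(1+\tau^2)^{-j}.$$
For a fixed covariance operator $\tau_n\to0$, and nothing is lost. If there are $p$ eigenvalues, all equal to $r^2$, and $p/n\to\kappa\in(0,\infty)$, then $\tau_n\to\tau$, where
$$\frac1{\tau^2}=\frac1{r^2}+\frac1{\kappa(1+\tau^2)}.$$
Changes that preserve mean and variance have $a_1=a_2=0$ and retain at most the fraction $(1+\tau^2)^{-3}$ of their information. For $\kappa=r=1$ this is less than one quarter.

## 4 One direction of change: power envelope and necessity of consistency

Let $d=1$, and let $R_n(N)=\inf_{\hat g}\sup_{\theta\in\Theta}E_\theta L_\theta(\hat g)\in[0,1]$ be the minimax risk of score estimators with $N$ observations. Suppose that, for some $k$ as in Theorem 2.1,
$$R_n(n-k)\to R\quad\text{and}\quad R_n(n+k)\to R.\tag{4.1}$$
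Since $R_n(N)$ is nonincreasing in $N$, this is automatic if the model does not depend on $n$.

**Corollary 4.1.** *Under (a.1), (a.2) and (4.1), the minimax risk of every finite decision problem tends to $V(1-R)$. Moreover, let $\alpha\in(0,1)$ and $\|c\|>0$. All tests $\varphi_n$ with $\limsup_n\sup_\theta E_{\theta,0}\varphi_n\le\alpha$ satisfy*
$$\limsup_n\inf_\theta E_{\theta,c}\,\varphi_n\le\Phi\big(\|c\|\sqrt{1-R}-z_\alpha\big).$$
*The bound is attained in the limit by randomized tests that have exact level $\alpha$ under every iid law of the observations.*

The lost information cannot be recovered by avoiding the estimation of $m$, as the next result shows.

**Corollary 4.2.** *Let $\Theta=\{Q\}\times\mathcal M$ not depend on $n$, with $\sup_\theta E_\theta Y^2<\infty$. Let $f$ be positive and bounded and satisfy (a.1). Let $h$ not be almost everywhere periodic, and let $\alpha\in(0,1)$ and $\|c\|>0$. Then the following are equivalent.*

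*(i) There are level $\alpha$ tests whose power against $c$ reaches the oracle value $\Phi(\|c\|-z_\alpha)$ in the limit, uniformly over $\mathcal M$.*

*(ii) There are estimators $\hat m$, based on $n$ observations without change, such that for an independent $X\sim Q$ and every $\eta>0$*
$$\sup_{m\in\mathcal M}\mathbb P\big(|\hat m(X)-m(X)|>\eta\big)\to0.$$

## 5 Concluding remarks

Under (a.1) and (a.2), the cost of an unknown regression function for local change point problems is measured exactly by the mean squared error of score estimation.

The results have three limitations. First, the optimal procedures are tuned to $f$ and $h$, as optimal rank tests are, although the level in Corollary 4.1 does not depend on this choice. Second, the general construction uses superpolynomially many refits and is not meant for computation. Third, we do not treat dependent observations, or covariate laws so unrestricted that (a.2) fails. In the latter case the lower bounds still apply to each submodel that satisfies (a.2), but we do not claim that they are attained.

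## A Proofs

### A.1 Preliminaries

Probabilities refer to $c=0$ unless stated otherwise. Uniform statements are proved along arbitrary sequences, passing to subsequences where needed. Write $H_i=h(\varepsilon_i)$, and let a bar denote an average over $i\le n$. We use four published results.

**(T1)** *Combinatorial central limit theorem* (Hoeffding, 1951, applied conditionally on the unordered sample). Let $v_1,\dots,v_n$ be uniformly bounded exchangeable random vectors whose empirical covariance matrix converges in law to $\Sigma$. For finitely many profiles $\gamma$ of matching dimension, the sums $n^{-1/2}\sum_i\gamma_i^\top v_i$ converge in law jointly with this matrix. Given $\Sigma$, the limits are centered Gaussian with covariances $\int\gamma^\top\Sigma\gamma'$.

**(T2)** *Wiener's theorem* (Wiener, 1932). Under (a.1) the translates of $f$ span a dense subspace of $L^1(\mathbb R)$. Hence for $\zeta>0$ there are finitely supported signed measures $\mu_j$ such that, for $\varepsilon\sim f$ and all bounded measurable $\psi$,
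$$\Big|E[h_j(\varepsilon)\psi(\varepsilon)]-\int E\psi(\varepsilon+v)\,\mu_j(dv)\Big|\le\zeta\sup|\psi|.$$

**(T3)** *Reverse hypercontractivity* (Mossel, Oleszkiewicz and Sen, 2013; for this form see Liu, van Handel and Verdú, 2020). Let $0\le\phi\le1$ be a function of independent variables. Let $T\phi$ be its conditional mean after each variable is independently resampled with probability $\nu\in(0,1)$. Then
$$E\log T\phi\ge\nu^{-1}\log E\phi^\nu\ge\nu^{-1}\log E\phi.$$

**(T4)** *Minimax theorem* (see Strasser, 1985). Consider a dominated experiment, a compact metric action space, and a bounded loss that is lower semicontinuous in the action. Then the minimax risk of randomized rules is the supremum of the Bayes risks over finitely supported priors.

Let $\Lambda_c=\prod_{i\le n}(1+n^{-1/2}c_i^\top H_i)$ and $\Delta_c=n^{-1/2}\sum_ic_i^\top H_i$. We have $E\Lambda_c^2\le e^{\|c\|^2}$, and $Ee^{t\Delta_c}$ is bounded in $n$ for each $t\in\mathbb R$. A Taylor expansion and the law of large numbers give
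$$E\big|\Lambda_c-\exp(\Delta_c-\|c\|^2/2)\big|\to0.\tag{A.1}$$

For a probability vector $w$ on $\mathcal C$, the Bayes risk in $\mathcal E(J)$ is
$$V_w(J)=E\min_a\sum_cw_c\,\ell(c,a)\,e^{S_c-\Gamma_J(c,c)/2},\qquad S\sim N(0,\Gamma_J).$$
Extend $V_w$ to symmetric matrices in the same way as $V$. Then $V=\sup_wV_w$ by (T4), and $V_w$ is 1-Lipschitz in $w$ for the $\ell^1$-norm. With $C_0=\max_{\mathcal C}\|c\|$,
$$J\preceq J'+\eta I\quad\Longrightarrow\quad V_w(J')\le V_w(J)+C_0\sqrt\eta.\tag{A.2}$$
Indeed, for positive semidefinite matrices the likelihood ratios of $\mathcal E(J_1+J_2)$ are distributed as componentwise products of independent ones for $J_1$ and $J_2$. Jensen's inequality gives monotonicity, and $E|e^{\sigma\xi-\sigma^2/2}-1|\le\sigma$ bounds the effect of adding $\eta I$. The inequality passes to the extensions. In particular $V_w$ and $V$ are continuous and nonincreasing.

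### A.2 A Bayes bound for arbitrary priors

**Lemma A.1.** *Assume (a.1), and let $k\to\infty$ with $k\le n$. Let $\pi$ be a prior on a finite family, or on a measurably parametrized Euclidean family, of values $\theta$. There is $N'\in[n,n+k]$ such that the Bayes score estimator*
$$\hat g(z)=E\big[h(\varepsilon)\mid Z=z,\ N'\text{ further observations}\big]$$
*satisfies, uniformly in $\pi$, $w$ and $\delta$,*
$$\int\sum_cw_cE_{\theta,c}\,\ell(c,\delta)\,d\pi(\theta)\ge E\,V_w\big(I-L_\theta(\hat g)\big)-o(1).$$
*The expectation on the right includes $\theta\sim\pi$.*

Decorrelating a posterior by a few additional observations is an idea found in Montanari (2008) and Reeves and Pfister (2019). Here the errors are latent, and (T2) transfers the decorrelation to them. The two-copy argument in Step 3 is in the spirit of Diaconis and Freedman (1984).

*Proof.* Draw $\theta\sim\pi$ and then $Z_1,Z_2,\dots$ iid from $P_\theta$. The sequence $u(N)=E|E[H_1\mid Z_1,\dots,Z_N]|^2$ is nondecreasing and at most $d$. With $q=\lfloor\sqrt k\rfloor$ there is therefore $N\in[n+q,n+k]$ with
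$$u(N)-u(N-q)\le d/q.\tag{A.3}$$
Put $\mathcal D=\sigma(Z_1,\dots,Z_N)$, $s_i=E[H_i\mid\mathcal D]$ and $r_i=H_i-s_i$. Define $\hat J$ and $S_c$ by (2.1).

*Step 1: the errors are nearly uncorrelated given $\mathcal D$.* Let $\mathcal A$ be generated by $X_2$ and all $Z_i$ with $i\le N$, $i\ne2$. Fix components $l,j$ and set $U=H_{1l}-E[H_{1l}\mid\mathcal A]$. By orthogonality of martingale increments,
$$E\big(E[U\mid\mathcal D]\big)^2\le u(N)-u(N-1)\le d/q.$$
Write the sign of $E[UH_{2j}\mid\mathcal D]$ as $\psi(Y_2)$, where $\psi$ is an $\mathcal A$-measurable random function bounded by one. The error $\varepsilon_2$ is independent of $(\theta,\varepsilon_1,\mathcal A)$. Conditioning on these and applying (T2) gives
$$E\big|E[UH_{2j}\mid\mathcal D]\big|=E[UH_{2j}\psi(Y_2)]\le2B\zeta+\Big|\int E[U\psi(Y_2+v)]\,\mu_j(dv)\Big|.$$
Each $\psi(Y_2+v)$ is $\mathcal D$-measurable, so the last term is at most $|\mu_j|(\mathbb R)\sqrt{d/q}$. Let $n\to\infty$ and then $\zeta\to0$. Since
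$$\operatorname{Cov}(H_{1l},H_{2j}\mid\mathcal D)=E[UH_{2j}\mid\mathcal D]-E[U\mid\mathcal D]\,s_{2j},$$
we obtain
$$E\big|\operatorname{Cov}(H_{1l},H_{2j}\mid\mathcal D)\big|\to0.\tag{A.4}$$

*Step 2: empirical covariances.* Let $(r_i')_{i\le n}$ be a conditionally independent copy of $(r_i)_{i\le n}$ given $\mathcal D$. The triples $(s_i,r_i,r_i')$ are exchangeable. For weights $|b_i|\le2B$ that depend only on $\mathcal D$ and $r'$,
$$E\Big(\frac1n\sum_ib_ir_{ij}\Big)^2\le4B^2\Big(\frac1n+E|\operatorname{Cov}(H_{1j},H_{2j}\mid\mathcal D)|\Big)\to0.$$
Thus $\bar r$, $\overline{rs^\top}$ and $\overline{rr'^\top}$ are $o_{\mathbb P}(1)$, and likewise with $r$ and $r'$ interchanged. Since $\bar H\to0$ and $\overline{H^{\otimes2}}\to I$, we get $\bar s=o_{\mathbb P}(1)$ and
$$\overline{r^{\otimes2}}=I-\hat J+o_{\mathbb P}(1).\tag{A.5}$$
The triples therefore have empirical covariance matrix $\operatorname{diag}(\hat J,I-\hat J,I-\hat J)+o_{\mathbb P}(1)$.

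*Step 3: likelihood ratios.* Write $\Delta_c=S_c+T_c$ with $T_c=n^{-1/2}\sum_ic_i^\top r_i$. Because $S_c=E[\Delta_c\mid\mathcal D]$, the Jensen and Cauchy–Schwarz inequalities bound every fixed exponential moment of $S_c$ and $T_c$. Put
$$M_c=\exp\big(T_c-\Gamma_{I-\hat J}(c,c)/2\big),$$
and define $M_c'$ in the same way from $r'$. By (T1), Step 2 and uniform integrability, $EM_c\to1$ and $EM_cM_c'\to1$. Consequently
$$E\big(E[M_c\mid\mathcal D]-1\big)^2=EM_cM_c'-2EM_c+1\to0.$$
Together with (A.1) this yields
$$E\big|E[\Lambda_c\mid\mathcal D]-e^{S_c-\Gamma_{\hat J}(c,c)/2}\big|\to0.$$
The Bayes risk of $\delta$ equals $E\sum_cw_c\ell(c,\delta)E[\Lambda_c\mid\mathcal D]$. It is thus at least
$$E\min_a\sum_cw_c\ell(c,a)e^{S_c-\Gamma_{\hat J}(c,c)/2}-o(1)=E\,V_w(\hat J)-o(1),$$
where the equality again uses (T1) and uniform integrability.

*Step 4: identification of $\hat J$.* Let $\hat g$ be the Bayes score estimator based on $Z_{q+1},\dots,Z_N$, so that $N'=N-q$. For $i\le q$, (A.3) gives
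$$E|s_i-\hat g(Z_i)|^2=u(N)-u(N-q+1)\le d/q.$$
Given $\theta$ and $Z_{q+1},\dots,Z_N$, the first $q$ observations are iid. Hence
$$L_\theta(\hat g)=\frac1q\sum_{i\le q}\big(H_i-\hat g(Z_i)\big)^{\otimes2}+o_{\mathbb P}(1)=\frac1q\sum_{i\le q}r_i^{\otimes2}+o_{\mathbb P}(1).$$
By exchangeability the last average differs from $\overline{r^{\otimes2}}$ by $O_{\mathbb P}(q^{-1/2})$. Now (A.5) gives $\hat J=I-L_\theta(\hat g)+o_{\mathbb P}(1)$, and (A.2) finishes the proof. $\square$

### A.3 From occasional success to success with high probability

**Lemma A.2.** *Assume (a.1) and (a.2). Fix $\eta\in(0,1)$, and let $N\le2n$ and $k/\sqrt n\to\infty$. For every score estimator $\hat g$ with $N$ observations there is a score estimator $G$ with $N+k$ observations and the following property. Uniformly over all $\theta$ and all Borel sets $\mathcal S$ of matrices with $\mathbb P_\theta(L_\theta(\hat g)\in\mathcal S)\ge\eta$, with probability tending to one,*

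*(a) $L_\theta(G)\preceq L+\eta I$ for some $L\in\mathcal S$;*

*(b) all entries of $\int G\,dP_\theta$ and $\int(h(\varepsilon)-G)G^\top dP_\theta$ are at most $\eta$ in absolute value.*

Step 1 adapts the smoothing method that Liu, van Handel and Verdú (2020) developed for strong converses in information theory. The iteration in Step 2 is a boosting argument of the kind used by Trevisan, Tulsiani and Vadhan (2009).

*Proof. Step 1: a list that contains a good function.* Put $\nu=n^{-1/2}$, $\gamma=(k/\sqrt n)^{1/2}$ and $M=\lceil e^{3\gamma\sqrt n}\rceil$. Then $\gamma\to\infty$ and $\log M=o(k)$. Replace each of the first $N$ observations, independently with probability $\nu$, by a draw from $P_*$, and run $\hat g$ on the result. Do this $M$ times, each time starting from the original data and using fresh randomness. This gives $g_1,\dots,g_M$.

For the analysis, let $\phi$ be the conditional probability of $L_\theta(\hat g)\in\mathcal S$ given the input sample. Let $T\phi$ and $T_*\phi$ be its conditional means under replacement from $P_\theta$ and from $P_*$. By (T3) and Markov's inequality for $-\log T\phi\ge0$,
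$$\mathbb P_\theta\big(T\phi<e^{-\gamma\sqrt n}\big)\le\gamma^{-1}\log(1/\eta)\to0.$$
The likelihood ratio of the two replacement mechanisms has second moment at most $(1-\nu+\nu K)^N\le e^{2K\sqrt n}$. By Cauchy–Schwarz,
$$T_*\phi\ge e^{-2K\sqrt n}(T\phi)^2.$$
So $M\,T_*\phi\ge e^{(\gamma-2K)\sqrt n}$ with probability tending to one. Given the data, the $M$ runs succeed independently, each with probability $T_*\phi$. Hence, with probability tending to one, some $g_l$ has $L_\theta(g_l)\in\mathcal S$.

*Step 2: aggregation without observing the errors.* Let $\mathcal L$ consist of the constant $1$ and all components of $g_1,\dots,g_M$. Put $\zeta=\eta/(12d)$. For a function $G$ with values in $[-B,B]^d$ and a scalar function $|u|\le B$, define
$$D_j(G,u)=\int\big(h_j(\varepsilon)-G_j\big)u\,dP_\theta.$$
Choose $\mu_j$ in (T2) with accuracy $\zeta/(2B)$. On the $k$ unused observations, the statistic
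$$\hat D_j(G,u)=\frac1k\sum_{i=N+1}^{N+k}\Big(\int u(X_i,Y_i+v)\,\mu_j(dv)-G_j(Z_i)u(Z_i)\Big)$$
has bounded summands and bias at most $\zeta/2$.

Start from $G=0$. If $\hat D_j(G,u)>2\zeta$ for some $j$ and some $u\in\pm(\mathcal L\cup\{G_1,\dots,G_d\})$, take the first such pair and replace $G_j$ by $G_j+\zeta B^{-2}u$, truncated to $[-B,B]$. Repeat until there is no such pair, but at most $\lceil dB^2/\zeta^2\rceil+1$ times.

Given the list, only $M^{O(1)}=e^{o(k)}$ triples $(G,j,u)$ can occur. By Hoeffding's inequality all of them satisfy $|\hat D_j-D_j|\le\zeta$ with probability tending to one. On this event each update lowers $\operatorname{tr}L_\theta(G)$ by at least
$$2\zeta B^{-2}\cdot\zeta-\zeta^2B^{-2}=\zeta^2B^{-2}.$$
The trace starts at $d$, so the iteration stops before reaching its limit. The output then satisfies $|D_j(G,u)|\le3\zeta$ for all $j$ and all $u\in\mathcal L\cup\{G_1,\dots,G_d\}$. This gives (b).

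For (a), expand $L_\theta(g_l)$ using $g_l-h=(g_l-G)+(G-h)$. The sum of the two cross terms has entries bounded by $12\zeta$. Therefore $L_\theta(g_l)\succeq L_\theta(G)-\eta I$ for every $l$. $\square$

### A.4 Proof of Theorem 2.1

*Part (i).* Fix $\eta\in(0,1)$ and a finite $\eta$-net $\mathcal W$, in the $\ell^1$-norm, of the probability vectors on $\mathcal C$. Partition $\Theta$ into the boundedly many nonempty sets
$$\Theta_v=\{\theta:v-\eta<\rho_\theta(\delta)\le v\},\qquad v\in\eta\mathbb Z.$$
Fix $v$ and $w\in\mathcal W$, and let $n$ be large. For every finitely supported prior on $\Theta_v$, Lemma A.1 gives a score estimator with at most $n+\lfloor k/2\rfloor$ observations and $EV_w(I-L_\theta(\hat g))\le v+\eta$. Since $V_w\ge-1$ and $v\le1+\eta$, Markov's inequality shows that the event
$$V_w\big(I-L_\theta(\hat g)\big)\le v+2\eta\tag{A.6}$$
has probability at least $\eta/5$, averaged over the prior.

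We remove the prior by (T4). As action space take the $[-B,B]^d$-valued functions in $L^2(P_*)^d$. This set is compact and metrizable in the weak topology. Its elements have jointly measurable versions, obtained as martingale limits along finite partitions.

The set of functions satisfying (A.6) is weakly closed. Indeed, $g\mapsto a^\top L_\theta(g)a$ is convex and norm continuous, hence weakly lower semicontinuous. So if $g_j\to g$ weakly, every limit point $L$ of $L_\theta(g_j)$ satisfies $L\succeq L_\theta(g)$, and (A.2) applies.

The indicator that (A.6) fails is therefore a lower semicontinuous loss. By (T4) there is one estimator $\hat g_{v,w}$ that satisfies (A.6) with probability at least $\eta/6$ for every $\theta\in\Theta_v$. Let $\hat g$ choose $(v,w)$ uniformly at random and run $\hat g_{v,w}$.

All loss matrices lie in $\{L:0\preceq L\preceq4dB^2I\}$. Partition this set into finitely many Borel cells of diameter at most $\eta$ in operator norm. Let $\theta\in\Theta_v$ and $w\in\mathcal W$. For some cell, its intersection $\mathcal S$ with $\{L:V_w(I-L)\le v+2\eta\}$ satisfies
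$$\mathbb P_\theta\big(L_\theta(\hat g)\in\mathcal S\big)\ge\eta_1,$$
where $\eta_1\in(0,\eta]$ does not depend on $n$, $\theta$ or $w$. Pick $L_0\in\mathcal S$.

Apply Lemma A.2 with $\eta_1$ and $\lfloor k/2\rfloor$. The resulting estimator $G$ depends on neither $\theta$ nor $w$. With probability tending to one it satisfies $L_\theta(G)\preceq L_0+2\eta I$. By boundedness, $E_\theta L_\theta(G)\preceq L_0+3\eta I$ for large $n$. Thus (A.2) gives
$$V_w(J_\theta(G))\le v+2\eta+C_0\sqrt{3\eta}.$$
Maximizing over the net, we obtain
$$V(J_\theta(G))\le\rho_\theta(\delta)+4\eta+C_0\sqrt{3\eta}$$
for all $\theta$. Letting $\eta=\eta_n\to0$ slowly proves (i).

*Part (ii).* For a unit vector $a$, Markov's inequality gives
$$\mathbb P_\theta\big(a^\top L_\theta(\hat g)a\le a^\top E_\theta L_\theta(\hat g)\,a+\eta\big)\ge\frac{\eta}{4dB^2+\eta}.$$
Apply Lemma A.2 with this lower bound as its parameter, for all $a$ in a fine finite net of the sphere. Then let $\eta\to0$ slowly. This gives an estimator $G$ with $n-k+\lfloor k/2\rfloor$ observations such that, uniformly in $\theta$,
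$$L_\theta(G)\preceq E_\theta L_\theta(\hat g)+o_{\mathbb P}(1)I,\qquad\int G\,dP_\theta=o_{\mathbb P}(1),\qquad\int(h(\varepsilon)-G)G^\top dP_\theta=o_{\mathbb P}(1).$$
In particular,
$$\int G^{\otimes2}dP_\theta=I-L_\theta(G)+o_{\mathbb P}(1)\succeq J_\theta(\hat g)-o_{\mathbb P}(1)I.$$

Shuffle the sample uniformly at random and cut it into blocks of sizes between $k/5$ and $k/2$. For each block compute $G$ from observations outside it. For $Z_i$ in the block, where $i$ is the original time index, put $s_i=G(Z_i)$. For iid data the shuffle makes the pairs $(Z_i,s_i)$ exchangeable.

Within each block apply the law of large numbers, conditionally on the remaining data. All quantities are bounded, so the errors tend to zero in $L^1$, uniformly over blocks. Averaging over blocks gives
$$\bar s=o_{\mathbb P}(1),\qquad\overline{Hs^\top}=\hat J+o_{\mathbb P}(1),\qquad\hat J\succeq J_\theta(\hat g)-o_{\mathbb P}(1)I.\tag{A.7}$$

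Take any sequence of values $\theta$, and a subsequence along which $J_\theta(\hat g)\to J_0$ and $\hat J$ converges in law to a random matrix $J$. Then $J\succeq J_0$ almost surely. By (T1), $(\hat J,S,\Delta)$ has a limit in which, given $J$, the pair $(S,\Delta)$ is centered Gaussian with
$$\operatorname{Cov}(S_c,S_{c'})=\operatorname{Cov}(S_c,\Delta_{c'})=\Gamma_J(c,c'),\qquad\operatorname{Var}\Delta_c=\|c\|^2.$$
Multiplying by the likelihood ratio and using (A.1) shows the following.

(A.8) *Under $\mathbb P_{\theta,c}$ the pair $(\hat J,S)$ converges in law. In the limit $J$ has the same law as before, and given $J$ the vector $S$ has its law in $\mathcal E(J)$ under $c$.*

It remains to choose the rule. Fix $\eta>0$. For each $J_1$ with $0\preceq J_1\preceq dB^2I$ there is a randomized rule, continuous in $S$, whose maximal risk in $\mathcal E(J_1)$ is below $V(J_1)+\eta$. This holds because continuous functions are dense in $L^1$. The risks of this rule, and $V$, are continuous in the matrix, so the inequality persists near $J_1$. A finite partition of unity yields a jointly continuous rule $\Psi(J,S)$ whose maximal risk in $\mathcal E(J)$ is at most $V(J)+\eta$ for all such $J$.

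Put $\delta=\Psi(\hat J,S)$. By (A.8) its limiting risk is at most $EV(J)+\eta\le V(J_0)+\eta$. Letting $\eta\to0$ slowly proves (ii). $\square$

### A.5 Proof of Theorem 3.1

Assumptions (a.1) and (a.2) hold by Section 3.1. Put
$$D_\omega(u)=\frac{u-t(\omega,(1+u)/n)}{1+u}.$$
We have $0\le t\le K'$, and $t(\omega,\sigma^2)/\sigma^2$ is nonincreasing in $\sigma^2$. So $D_\omega$ and $\inf_\omega D_\omega$ are continuous and increase on $[0,K']$ with slope at least $(1+K')^{-2}$. They are nonpositive at $0$ and nonnegative at $K'$. This proves existence and uniqueness of $\tau^2=\tau_n^2$.

In standardized principal components $x_j$ we have $m(X)=\sum_jb_jx_j$ with $(b_j^2)\in\Omega$. We keep only the first $p=p_n$ components, where $p$ is so large that the remaining eigenvalues are $o(1/n)$. This changes $t$ by $o(1)$, $m$ by $o(1)$ in $L^2(Q)$, and the law of $2n$ observations without change by $o(1)$ in total variation.

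Write $h_v(y)=E[h(\varepsilon)\mid\varepsilon+\sqrt v\xi=y]$. The map $(v,u)\mapsto h_v(\cdot+u)\in L^2(f)$ is continuous on $[0,\infty)\times\mathbb R$. The function $\mathcal J$ is continuous and nonincreasing.

*Step 1: posterior variance.* This is a standard resolvent calculation for ridge regression; compare Dicker (2016) for equal eigenvalues. Take the prior $b\sim N(0,\operatorname{diag}\omega)$ with $\omega\in\Omega$, and $N=n+o(n)$ observations with design columns $\xi_j\in\mathbb R^N$. Let $N(\hat b_\omega,\Sigma)$ be the posterior and $U=\operatorname{tr}\Sigma\le K'$. Put
$$A=I_N+\sum_j\omega_j\xi_j\xi_j^\top,\qquad a=\operatorname{tr}A^{-1},\qquad a_j=\xi_j^\top(A-\omega_j\xi_j\xi_j^\top)^{-1}\xi_j.$$
The inverse in $a_j$ is independent of $\xi_j$ and has norm at most one. Its trace differs from $a$ by at most one. Thus $E|a_j-a|\le\sqrt{2N}+1$. The Sherman–Morrison formula gives
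$$\Sigma_{jj}=\frac{\omega_j}{1+\omega_ja_j},\qquad N=\operatorname{tr}(A^{-1}A)=a+\sum_ja_j\Sigma_{jj}.$$
Since $\sum_j\omega_j\le K'$, it follows that $N=a(1+U)+O_{\mathbb P}(\sqrt N)$. Also
$$\Big|\Sigma_{jj}-\frac{\omega_j}{1+\omega_ja}\Big|\le\frac{\omega_j|a_j-a|}{a}.$$
Hence $U=t(\omega,1/a)+o_{\mathbb P}(1)=t(\omega,(1+U)/n)+o_{\mathbb P}(1)$, that is, $D_\omega(U)=o_{\mathbb P}(1)$. As $D_\omega(\tau^2)\ge0$, we conclude, uniformly in $\omega$, that
$$U\le\tau^2+o_{\mathbb P}(1),\qquad\text{and}\qquad U=\tau^2+o_{\mathbb P}(1)\ \text{ if }D_\omega(\tau^2)\to0.\tag{A.9}$$

*Step 2: lower bound.* Choose $\omega$ with $D_\omega(\tau^2)\to0$. Set to zero the at most $\sqrt n$ entries with $\omega_j>\lambda_jn^{-1/2}$, each of which contributes $O(1/n)$ to $t$. Multiply the others by $1-n^{-1/8}$. Then still $D_\omega(\tau^2)\to0$.

Under this prior $\|\beta\|^2$ has mean at most $1-n^{-1/8}$ and variance at most $2n^{-1/2}$. So the prior mass of the unit ball tends to one. Further, $\operatorname{tr}\Sigma^2\le K'\max_j\omega_j\to0$. By (A.9), both $|\hat b_\omega-b|^2$ and $x^\top\Sigma x$, for a new covariate $x$, equal $\tau^2+o_{\mathbb P}(1)$.

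The Bayes score estimator is $\hat g(x,y)=h_{x^\top\Sigma x}(y-\hat b_\omega^\top x)$. Therefore
$$L_\theta(\hat g)=I-\mathcal J(\tau^2)+o_{\mathbb P}(1).$$
Lemma A.1, with $k=o(n)$ and $w$ maximizing $V_w(\mathcal J(\tau^2))$, gives the lower bound.

*Step 3: upper bound.* We use a least favourable Gaussian prior, as do Pathak, Wainwright and Xiao (2024). Take $N=n-2k$ with $k$ as in Theorem 2.1. The risk $E|\hat b_\omega-b|^2$ is quadratic in $b$ and invariant under sign changes of its coordinates. It is thus an affine function $M(\omega,\omega')$ of $\omega'=(b_j^2)$.

The Bayes risk $F(\omega)=M(\omega,\omega)=\min_{\omega''}M(\omega'',\omega)$ is upper semicontinuous and has a maximizer $\omega^*$ on $\Omega$. For $\omega_s=(1-s)\omega^*+s\omega'$,
$$F(\omega^*)\ge F(\omega_s)\ge(1-s)F(\omega^*)+sM(\omega_s,\omega').$$
Hence $M(\omega_s,\omega')\le F(\omega^*)$. Let $s\downarrow0$ and use Fatou's lemma and (A.9). For all $\omega'\in\Omega$ we obtain
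$$M(\omega^*,\omega')\le F(\omega^*)=EU\le\tau^2+o(1).$$

Fix $\eta\in(0,1)$. By Markov's inequality, $|\hat b_{\omega^*}-b|^2\le\tau^2+\eta$ has probability bounded away from zero. Draw $v$ uniformly from $[0,K'+1]$ and put $\hat g(x,y)=h_v(y-\hat b_{\omega^*}^\top x)$. With probability still bounded away from zero, uniformly in $\beta$, the value $v$ is so close to $|\hat b_{\omega^*}-b|^2$ that
$$L_\theta(\hat g)\preceq I-\mathcal J(\tau^2+\eta)+\eta I.$$
Apply Lemma A.2 and let $\eta\to0$ slowly. This gives an estimator $G$ with $n-k$ observations and $J_\theta(G)\succeq\mathcal J(\tau^2)-o(1)I$ uniformly. Theorem 2.1(ii) completes the proof. $\square$

### A.6 Proof of Corollary 4.1

The first assertion follows from Theorem 2.1, (A.2) and (4.1).

Suppose that tests of asymptotic level $\alpha$ have minimal power at least $\pi_0$ along a subsequence. Take $\mathcal C=\{0,c\}$, actions $a\in\{0,1\}$, and the losses $\ell(0,a)=a-\alpha$ and $\ell(c,a)=\pi_0-a$. The first assertion gives $V(1-R)\le0$. By the Neyman–Pearson lemma in $\mathcal E(1-R)$, this forces $\pi_0\le\Phi(\|c\|\sqrt{1-R}-z_\alpha)$.

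If $R=1$, the constant test attains the bound. If $R<1$, take the scores of Theorem 2.1(ii) for a nearly minimax score estimator. Compare $S_c$ with its distribution under permutations of the scores, randomizing at the critical value. Exchangeability gives exact level under every iid law. By (T1) and (A.7) the critical value is $z_\alpha\|c\|\hat J^{1/2}+o_{\mathbb P}(1)$, and by contiguity this also holds under $c$. By (A.8) every limit point of the power has the form $E\,\Phi(\|c\|\sqrt J-z_\alpha)$ with $J\ge1-R$ almost surely. $\square$

### A.7 Proof of Corollary 4.2

By Section 3.1 and Corollary 4.1, statement (i) is equivalent to $R=0$. If (ii) holds, then $\hat g(x,y)=h(y-\hat m(x))$ shows $R=0$, because $\int(h(e+u)-h(e))^2f(e)\,de\to0$ as $u\to0$.

Conversely, let $\sup_\theta E_\theta L_\theta(\hat g)\to0$. Let $\hat m(x)$ be a measurable minimizer, over $|u|\le T$, of the continuous function
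$$u\mapsto D(x,u)=\int|\hat g(x,y)-h(y-u)|\,f(y-u)\,dy.$$
The function
$$\gamma(u)=\int|h(y)-h(y-u)|\min\{f(y),f(y-u)\}\,dy$$
is continuous. It is positive for $u\ne0$, since $f>0$ and $h$ is not periodic. If $|m(x)|\le T$, the triangle inequality gives
$$\gamma\big(\hat m(x)-m(x)\big)\le D(x,\hat m(x))+D(x,m(x))\le2D(x,m(x)).$$
Since $E\,D(X,m(X))\le(E_\theta L_\theta(\hat g))^{1/2}$, for $T>\eta$ we get
$$\mathbb P\big(|\hat m(X)-m(X)|>\eta\big)\le Q(|m|>T)+\frac{2(E_\theta L_\theta(\hat g))^{1/2}}{\min_{\eta\le|u|\le2T}\gamma(u)}.$$
The laws of $m(X)=Y-\varepsilon$ are uniformly tight. Letting $T=T_n\to\infty$ slowly proves (ii). $\square$
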